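# Globally Optimal Boundary Control of Scalar Balance Laws with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state constrained optimal control of entropy solutions of a one-dimensional scalar balance law. The flux is strongly convex, and the source is fixed and vanishes near the boundary. The controls are the initial data and inflow-type boundary data, regularized by their total variation. The cost and constraint integrands are bounded and Lipschitz in the state, and need not be convex. We prove that the optimal value is the supremum of the lower bounds provided by linear Bellman inequalities in only four variables: the time, the position and the two traces of a shock. This gives a necessary and sufficient condition for global optimality, without a constraint qualification and without assumptions on the shocks. It also gives an algorithm which, for computable data, finds a control that is globally optimal and feasible up to $\varepsilon$ in time polynomial in $1/\varepsilon$. If one scalar control is added to the source, the same task is NP-hard.

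**Key words.** optimal control, scalar balance law, state constraints, global optimality, dynamic programming

**AMS subject classifications.** 49K20, 49L20, 35L65, 90C26

## 1. Introduction

This paper is concerned with global solutions of

$$\min_{u\in\mathcal U}\ J(u):=J_0(u)+\operatorname{TV}(u)\quad\text{subject to}\quad G(u)=0, \tag{P}$$

where

$$J_0(u)=\int_Q\ell(t,x,y)\,dx\,dt+\int_\Omega\psi(x,y(T,x))\,dx+\int_S r(s,u(s))\,ds \tag{1}$$

and $y$ is the entropy solution of the initial-boundary value problem (IBVP)

$$\begin{aligned}
&y_t+f(y)_x=g(t,x,y)&&\text{on }Q:=(0,T)\times\Omega,\\
&y(0,x)=u(x)&&\text{on }\Omega:=(0,1),\\
&y(t,0+)=u(-t),\quad y(t,1-)=u(1+t)&&\text{in the sense of (4)}.
\end{aligned}\tag{2}$$

Thus a single function $u$ on $S:=[-T,1+T]$ collects the initial and boundary data. Any positive weight of $\operatorname{TV}(u)$ can be scaled into $J_0$. The functional $G$ has the form (1) with nonnegative integrands, so $G(u)=0$ expresses almost everywhere constraints on the state in $Q$, on the final state and on the control. For example,

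$$G(u)=\frac12\int_{x_1}^{x_2}(y(T,x)-\bar y(x))_+^2\,dx \tag{3}$$

encodes the bound $y(T,\cdot)\le\bar y$ studied by Schmitt and Ulbrich [18].

Because of shocks, (P) is nonsmooth and nonconvex, and the available optimality conditions are mainly local; see [4, 6, 16, 19]. Schmitt and Ulbrich take the smooth pieces of $y(T,\cdot)$ and the shock positions as new state variables. They obtain necessary conditions under a nondegeneracy assumption and Robinson's constraint qualification. They also show that global solutions of the Moreau–Yosida regularized problems accumulate at global solutions of the constrained problem. This leaves open how a global solution can be recognized or found. Searching an $\varepsilon$-net of controls takes time exponential in $1/\varepsilon$.

Global results are known for special structures. Adimurthi, Ghoshal and Veerappa Gowda [1] reduce a terminal tracking problem without source to an optimization problem in Hilbert space by the Lax–Oleinik formula. Li, Canepa and Claudel [13] obtain linear and quadratic programs for certain traffic control problems. Moment relaxations converge for prescribed data [14], whereas for controlled equations they give bounds that are not known to be tight in general [10]. We are not aware of a finite-dimensional characterization of the optimal value of (P), or of a polynomial-time method for it.

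We provide both by making the shocks themselves the state variables. The two extreme backward characteristics through a shock bound a *funnel*. They are determined by four numbers: the time, the position and the two traces. The solution outside the funnel depends on its interior only through these numbers, and a funnel can only grow or merge with a neighbor. Assume that $f$ is strongly convex, $g$ vanishes near $\partial\Omega$, the boundary data are of inflow type, and the integrands are bounded and Lipschitz in their last argument; see (A1)–(A3). We prove the following.

- The optimal value of (P) is the supremum of the lower bounds given by explicit linear inequalities for a function of a funnel and a function of two variables at time $T$. This characterizes global optimality and infeasibility (Theorems 13 and 14).
- For computable data and a given upper bound on the optimal value, a control with $J(u)\le\min(\mathrm P)+\varepsilon$ and $G(u)\le\varepsilon$ can be found in time polynomial in $1/\varepsilon$ (Theorem 16). Step controls with switching restrictions can also be treated (Corollary 17).
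- With an additional control in the source, which is allowed in [18], this task is NP-hard already for Burgers' equation (Theorem 18).

The degree of our polynomial is large, so Theorem 16 is a complexity result and not yet a practical method. We use Dafermos' generalized characteristics [7] and an error estimate in the spirit of Kuznetsov [12]. The dual formulation is modeled on Vinter's for ordinary differential equations [20], and the recursion is of the type used for optimal triangulations [8] and weighted grammars [9].

Section 2 treats the IBVP, section 3 the optimality conditions and section 4 the complexity. The main error estimate is proved in Appendix A.

## 2. The initial-boundary value problem

### 2.1. Assumptions and notion of solution

**(A1)** $f\in C^3(\mathbb R)$ and $\inf f''>0$. The source $g\in C^2([0,T]\times\mathbb R^2)$ has a bounded derivative $g_y$ and vanishes for $x\notin[\varepsilon_g,1-\varepsilon_g]$, where $\varepsilon_g>0$.

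**(A2)** $U_l,U_r\subset U_0$ are nonempty compact intervals with $f'>0$ on $U_l$ and $f'<0$ on $U_r$. We set $U(s)=U_l$ for $s<0$, $U(s)=U_0$ for $0\le s\le1$, $U(s)=U_r$ for $s>1$, and
$$\mathcal U=\{u\in BV(S):u(s)\in U(s)\text{ a.e.}\}.$$

By Gronwall's inequality, all states and all values along characteristics lie in a fixed interval $[-M,M]$.

**(A3)** The integrands of $J_0$ and $G$ are measurable. For last argument in $[-M,M]$ they take values in $[0,H]$ and are $H$-Lipschitz in that argument, where $H\ge1$.

**Notation 1.** Constants $C$ and $O(\cdot)$ depend only on $T$ and the data in (A1) and (A2). We write $z_\pm=\max\{\pm z,0\}$ and
$$\sigma(v,w)=\int_0^1f'(w+\theta(v-w))\,d\theta,\qquad q(v,k)=\operatorname{sgn}(v-k)(f(v)-f(k)).$$
Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$ and $t_s=|s-\pi(s)|$. The value $u(s)$ is prescribed at the *foot* $(t_s,\pi(s))\in\partial Q$.

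Solutions are entropy solutions [11] with the boundary conditions of [3]. Under (A2), these conditions say that for a.a. $t$

$$\begin{aligned}
&y(t,0+)=u(-t),&&\text{or}\quad y(t,0+)<u(-t)\ \text{ and }\ \sigma(u(-t),y(t,0+))\le0,\\
&y(t,1-)=u(1+t),&&\text{or}\quad y(t,1-)>u(1+t)\ \text{ and }\ \sigma(y(t,1-),u(1+t))\ge0.
\end{aligned}\tag{4}$$

### 2.2. Existence and stability

The following result is standard [3, 17].

**Proposition 2.** *Let (A1) and (A2) hold. For $u\in\mathcal U$, problem (2) has a unique entropy solution $y(\cdot;u)\in C([0,T];L^1(\Omega))$. For $u,\tilde u\in\mathcal U$ and $t\ne t'$,*
$$\|y(t;u)-y(t;\tilde u)\|_1\le C\|u-\tilde u\|_1,\qquad \operatorname{TV}(y(t))+\frac{\|y(t)-y(t')\|_1}{|t-t'|}\le C(1+\operatorname{TV}(u)).$$

The entropy condition and the chain rule in $BV$ give, for every Lipschitz function $k=k(t)$,

$$\partial_t|y-k|+\partial_xq(y,k)\le|g(t,x,y)-\dot k|\quad\text{in }\mathcal D'(Q). \tag{5}$$

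**Lemma 3.** *For $u\in\mathcal U$ and $0<\delta\le\delta_0:=\min\{T,1\}$ there is $\tilde u\in\mathcal U$ with Lipschitz constant $C/\delta$ on $S$ such that $\operatorname{TV}(\tilde u)\le\operatorname{TV}(u)$ and $\|\tilde u-u\|_1\le2\delta\operatorname{TV}(u)$.*

*Proof.* Interpolate one-sided limits of $u$ linearly on a grid that contains $0$ and $1$ and has spacings in $[\delta/2,\delta]$. At $0$ and $1$ use $u(0-)$ and $u(1+)$. ∎

### 2.3. Structure of the solution

A *label* is a pair $c=(s,a)$ with $s\in S$ and $a\in U(s)$. Its characteristic solves

$$\dot X_c=f'(Y_c),\quad\dot Y_c=g(t,X_c,Y_c)\ \text{ on }[0,T],\qquad (X_c,Y_c)(t_s)=(\pi(s),a). \tag{6}$$

We put $\hat X_c=\pi\circ X_c$. Characteristics are straight outside $[\varepsilon_g,1-\varepsilon_g]$. Hence one that leaves $[0,1]$ never returns, and $(X_c,Y_c)(0)=(\pi(s)-t_sf'(a),a)$. By (A2), the map $c\mapsto(X_c(t),Y_c(t))$ is therefore bi-Lipschitz, uniformly in $t$.

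**Proposition 4** (Dafermos [7]). *For $t\in(0,T]$ and $x\in\Omega$ we have $y(t,x-)\ge y(t,x+)$. The two solutions $(X,Y)$ of the differential equations in (6) with $X(t)=x$ and $Y(t)=y(t,x\mp)$, called extreme backward characteristics, are genuine: $y(\tau,X(\tau)\pm)=Y(\tau)$ for $\tau<t$ as long as they stay in $Q$. A Lipschitz curve in $Q$ whose speed lies a.e. in $[f'(y(t,x+)),f'(y(t,x-))]$ has speed $\sigma(y(t,x-),y(t,x+))$ a.e.*

In the rest of this section, $u\in\mathcal U$ is Lipschitz on $S$. We write $c(s)=(s,u(s))$ and $(X_s,Y_s)=(X_{c(s)},Y_{c(s)})$. Statements like the next one appear in [15, 16]; we include a proof.

**Lemma 5.** *Every extreme backward characteristic equals $(X_s,Y_s)$ for some $s$.*

*Proof.* For small $t$, the map $s\mapsto X_s(t)$ is an increasing bi-Lipschitz map of $[-t,1+t]$ onto $[0,1]$, and $y$ is the solution given by the method of characteristics. This settles the case in which the backward characteristic stays in $\Omega$ at all positive times.

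Otherwise it starts, say, at $(\theta,0)$ with $\theta>0$ and with a value $v$ such that $f'(v)>0$. Near this point there is a Lipschitz function $\Phi$ with $\Phi_x=y$ and $\Phi_t=-f(y)$. Along a segment of speed $\lambda$ we have $d\Phi/dt\le f^*(\lambda)$, where $f^*$ is the convex conjugate. Equality holds along genuine characteristics. So for a nearby point $(t,x)$ on our characteristic, the function
$$\theta'\mapsto\Phi(\theta',0)+(t-\theta')f^*\big(x/(t-\theta')\big)$$
is minimal at $\theta$. Its second term has derivative $f(v)$ there, and hence
$$\int_\theta^{\theta'}\big(f(v)-f(y(\tau,0+))\big)\,d\tau\ge-o(|\theta'-\theta|).$$
By (4), $f(y(\tau,0+))\ge f(u(-\tau))$. Letting $\theta'\downarrow\theta$ gives $f(v)\ge f(u(-\theta))$.

Suppose this inequality is strict. Letting $\theta'\uparrow\theta$, we find times $\tau_n\uparrow\theta$ at which the second alternative in (4) holds, so that $f'(y(\tau_n,0+))\le-1/C$. Backward characteristics from points sufficiently close to $(\tau_n,0)$ then accumulate at a segment that reaches $(\theta,0)$ with negative speed. Equality holds along this segment too. Joining it to our characteristic gives a broken line along which equality holds. As $f^*$ is strictly convex, this violates the inequality along a chord. Thus $v=u(-\theta)$. ∎

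**Lemma 6.** *There is a map $Z:[0,T]\times S\to[0,1]$, continuous and nondecreasing in $s$ and $C$-Lipschitz in $t$, with $Z(0,\cdot)=\pi$ and the following properties. Write*
$$I(t,x)=\{s\in[-t,1+t]:Z(t,s)=x\}=[s^-(t,x),s^+(t,x)],$$
*and call $s$ alive at $t$ if $X_s(t)\in[0,1]$ and $\hat X_s=Z(\cdot,s)$ on $[0,t]$.*

1. *The parameters $s^\pm=s^\pm(t,x)$ are alive at $t$. For $x\in\Omega$ we have $y(t,x\pm)=Y_{s^\pm}(t)$.*
2. *For $t<t'$, each interval $I(t,x)$ is contained in some $I(t',x')$.*
3. *Fix $s$ and put $x=Z(t,s)$ and $\sigma=\sigma(Y_{s^-}(t),Y_{s^+}(t))$. For a.a. $t>t_s$, we have $\partial_tZ=\sigma$ if $x\in\Omega$, $\sigma\le0$ if $x=0$, and $\sigma\ge0$ if $x=1$.*
4. *If $s\le s'$ are alive at $t$ and $Z(t,s)=Z(t,s')$, then $Y_s(t)\ge Y_{s'}(t)$.*

*Proof.* For $t>0$ and $x\in\Omega$, let $s^\pm(t,x)$ be the parameters given by Lemma 5. Two genuine characteristics that meet in $Q$ have the same value there and thus coincide. Hence
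$$s^-(t,x)\le s^+(t,x)<s^-(t,x')\quad\text{for }x<x'.$$
Since terminal values determine characteristics, $s^\pm(t,z)$ tends to $s^-(t,x)$ as $z\uparrow x$ and to $s^+(t,x)$ as $z\downarrow x$. Set $s^-(t,0)=-t$ and $s^+(t,0)=\lim_{z\downarrow0}s^\pm(t,z)$, and proceed symmetrically at $x=1$.

The intervals $[s^-,s^+]$ then partition $[-t,1+t]$, which defines $Z(t,\cdot)$ there. Extend it by $0$ on the left and by $1$ on the right. It is monotone and onto, hence continuous. Assertion 1 follows from genuineness for $x\in\Omega$. It follows by passage to the limit for $s^+(t,0)$ and $s^-(t,1)$, and it is clear for $-t$ and $1+t$.

If $Z(t',\cdot)$ were not constant on $I(t,x)$, some $I(t',x')$ with $x'\in\Omega$ would lie in the interior of $I(t,x)$. An endpoint $s$ of $I(t',x')$ has $t_s<t$, so its characteristic is genuine at time $t$. Then $\{s\}$ is one of the intervals $I(t,\cdot)$, a contradiction. This proves 2.

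For $t<t'$ and $s\in I(t',x')$, assertion 1 gives
$$\hat X_{s^-(t',x')}(t)\le Z(t,s)\le\hat X_{s^+(t',x')}(t).$$
So $Z(\cdot,s)$ is Lipschitz, and Proposition 4 yields its speed in $\Omega$. If $x=0$, then $Y_{s^-}(t)=u(-t)$ and $Y_{s^+}(t)=y(t,0+)$. For $t>t_s$ we have $s^+>-t$, so $X_{s^+}$ reaches $0$ from within $[0,1]$ and $f'(y(t,0+))\le0$. Thus the second alternative in (4) holds. The case $x=1$ is symmetric, and 3 follows.

If $t>\max\{t_s,t_{s'}\}$, assertion 4 follows from $X_s\le X_{s'}$ just before $t$. Otherwise either $s=s'$ or, up to symmetry, $s=-t<s'$. In the last case $f'(Y_s(t))>0\ge f'(Y_{s'}(t))$. ∎

## 3. The optimal control problem

Assumptions (A1)–(A3) hold throughout this section.

### 3.1. Existence and Moreau–Yosida regularization

For $\gamma>0$ let $J_\gamma=J+G/\gamma$. For the choice (3), this is the regularization used in [18]. We set $\min(\mathrm P)=+\infty$ if (P) is infeasible.

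**Proposition 7.** *The functionals $J$ and $J_\gamma$ attain their minima on $\mathcal U$, and $\min J_\gamma\uparrow\min(\mathrm P)$ as $\gamma\downarrow0$. If (P) is feasible, it has a global solution.*

*Proof.* Sublevel sets of $\operatorname{TV}$ in $\mathcal U$ are compact in $L^1$, and $J_0$ and $G$ are continuous in $L^1$ by Proposition 2. This gives the existence statements. The values $\min J_\gamma$ increase as $\gamma\downarrow0$ and do not exceed $\min(\mathrm P)$. If they stay bounded, minimizers accumulate at some $u$ with $G(u)=0$ and $J(u)\le\lim\min J_\gamma$. ∎

The functional $J_\gamma$ has the same form as $J$, with $H$ replaced by $H(1+1/\gamma)$. We therefore first study $\min J:=\min_{\mathcal U}J$. Note that $\min J\le CH$.

### 3.2. Funnels as state variables

**Definition 8.** A *node* is a pair $p=(P,c)$ of a point $P=(t,x)\in\overline Q$ and a label $c=(s,a)$. Its *mismatch* is $\mu(p)=|X_c(t)-x|$.

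A *funnel* is a triple $F=(P,c^-,c^+)$. It has the nodes $p^\pm=(P,c^\pm)$, the traces $v=Y_{c^-}(t)$ and $w=Y_{c^+}(t)$, and the mismatch
$$\mu(F)=\mu(p^-)+\mu(p^+)+(w-v)_+.$$

Nodes and funnels with zero mismatch are *exact*. A node with $t=T$ is *initial* if $(x,s)=(0,-T)$ and *final* if $(x,s)=(1,1+T)$.

An exact funnel is determined by $(t,x,v,w)$, and an exact node with $t=T$ by $(x,Y_c(T))$. These parametrizations are bi-Lipschitz. Inexact objects will only be needed for rounding.

We now assign to each elementary move an *expense* $e$, which is its contribution to $J$, and a *defect* $d$, which measures its violation of the dynamics. Primed symbols refer to primed objects.

A *link* is an ordered pair $(p,p')$ of nodes. Its signed strip is
$$\chi(\tau,\xi)=\mathbb 1_{\{\tau<\min(t,t')\}}\big(\mathbb 1_{\{\hat X_c(\tau)<\xi\}}-\mathbb 1_{\{\hat X_{c'}(\tau)<\xi\}}\big),$$
and we set

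$$\begin{aligned}
e(p,p')&=\int_Q\chi\,\ell(\tau,\xi,Y_c(\tau))\,d\xi\,d\tau+\int_s^{s'}r(\varsigma,a)\,d\varsigma+|a'-a|,\\
d(p,p')&=\int_Q\chi_-\,d\xi\,d\tau+(s-s')_++|p-p'|^2.
\end{aligned}\tag{7}$$

A *growth step* $F\to F'$ adds one strip on each side of a funnel:

$$\begin{aligned}
e(F,F')&=e(p'^-,p^-)+e(p^+,p'^+),\\
d(F,F')&=d(p'^-,p^-)+d(p^+,p'^+)+(t-t')_++\min\{\rho_0,\rho_l,\rho_r\}.
\end{aligned}\tag{8}$$

Here, with $\sigma=\sigma(v,w)$,
$$\begin{aligned}
\rho_0&=|x'-x-\sigma(t'-t)|,\\
\rho_l&=x+x'+|s^-+t|+|s'^-+t'|+\sigma_+|t'-t|,\\
\rho_r&=2-x-x'+|s^+-1-t|+|s'^+-1-t'|+\sigma_-|t'-t|.
\end{aligned}$$
The term $\rho_0$ tests the Rankine–Hugoniot condition. The other two test whether the shock rests at the boundary, as allowed by (4).

A *sweep* $p\to p'$ joins two nodes with $t=t'=T$:

$$e_T(p,p')=e(p,p')+\int_x^{x'}\psi(\xi,Y_c(T))\,d\xi,\qquad d_T(p,p')=d(p,p')+(x-x')_+. \tag{9}$$

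For $\Lambda\ge2H$, the *costs* of these moves are $\kappa=e+\Lambda d$ and $\kappa_T=e_T+\Lambda d_T$. Evaluating them requires only the ordinary differential equation (6). They vanish on the diagonal. They are $C\Lambda$-Lipschitz, because $\chi\in L^1(Q)$ depends Lipschitz continuously on $(p,p')$. By (A3), every move satisfies

$$\text{cost}\ \ge\ \sum_{\text{its links}}|a'-a|+\tfrac\Lambda2\,\text{defect}\ \ge0. \tag{10}$$

**Definition 9.** A *certificate* for $(J,\Lambda)$ consists of a real function $V$ on the exact funnels and a real function $W$ on the exact nodes with $t=T$ such that

$$\begin{aligned}
V(P,c,c)&\le0,\\
V(F')&\le V(F)+\kappa(F,F'),\\
V(P,c,c'')&\le V(P,c,c')+V(P,c',c''),\\
W(p)&\le0&&\text{if $p$ is initial},\\
W(p')&\le W(p)+\kappa_T(p,p'),\\
W(p^+)&\le W(p^-)+V(F)&&\text{if $F$ has }t=T.
\end{aligned}\tag{11}$$

Its *value* is the infimum of $W$ over the final nodes.

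**Definition 10.** *Trees* are generated by finitely many applications of three rules.

- A *leaf* $(P,c,c)$ is a tree.
- A tree with root $F$ and a growth step $F\to F'$ give a tree with root $F'$.
- Trees with roots $(P,c,c')$ and $(P,c',c'')$ *merge* into a tree with root $(P,c,c'')$.

A *chain* starts at an initial node. It proceeds by finitely many sweeps and passages from $p^-$ to $p^+$ across the root of a tree with $t=T$. A *forest* is a chain that ends at a final node. Its total expense, defect and cost are denoted by $E$, $D$ and $\kappa(\mathcal T)=E+\Lambda D$.

The *contour* of a tree is a sequence of nodes. For a leaf it is the single node $(P,c)$. A growth step puts $p'^-$ in front and $p'^+$ at the end, and a merge concatenates the two contours at their common node. Concatenating along the chain gives the contour $p_0,\dots,p_n$ of a forest. Its consecutive pairs are exactly the links of the forest.

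Fix $C_0$ such that changing each coordinate of an exact funnel by at most $h$ produces a mismatch of at most $C_0h$. For $h\ge0$, an *$h$-forest* is a forest in which all mismatches are at most $2C_0h$, and in which any two values of the same coordinate $t$, $x$, $s$ or $a$ are equal or differ by at least $h/2$. The $0$-forests are the exact ones.

### 3.3. Necessary and sufficient conditions for global optimality

The next two lemmas pass from controls to forests and back.

**Lemma 11.** *Let $u\in\mathcal U$ be Lipschitz, $L=|S|+\operatorname{TV}(u)$, $\Lambda\ge2H$ and $0<\delta\le1/C$. There is an exact forest with at most $CL^2\delta^{-3}$ growth steps and sweeps, along whose contour $s$ is nondecreasing, such that*
$$\kappa(\mathcal T)\le J(u)+C\Lambda L\delta.$$

*Proof.* We use only the labels $c(s)$ and measure parameter intervals by $\lambda(I)=\int_I(1+|u'|)$. Choose $m\le CL/\delta$ *marks* in $S$, including both endpoints, with consecutive marks at $\lambda$-distance at most $\delta$. An interval $I(P)$ that contains a mark is a *cluster*. By Lemma 6, its funnel $F(P)=(P,c(s^-),c(s^+))$ is exact.

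A mark $s$ belongs to a cluster from time $t_s$ on. If two adjacent marks ever share a cluster, there is a first such time, and they share a cluster at all later times. Choose $0=\theta_0<\dots<\theta_n=T$ containing these at most $2m$ times, with steps at most $\delta^2$ and $n\le CL\delta^{-2}$. The grouping of the marks is constant on each $[\theta_{i-1},\theta_i)$.

By induction on $i$, we construct a tree with root $F(P)$ for every cluster $I(P)$ at time $\theta_i$. For $i=0$ these are leaves.

*Step 1: Growth.* Follow a cluster over $[\theta_{i-1},\theta_i)$. Let $F(t)$ be its funnel and $x(t)$ its position. Its endpoints move monotonically and cross no mark. Define $F(\theta_i)$ as the left limit. By continuity, the endpoints of this limit are alive at $\theta_i$.

If $x(\cdot)$ stays in $\Omega$, use the growth step $F(\theta_{i-1})\to F(\theta_i)$. Otherwise it touches only one boundary point, say $0$, since $\delta$ is small. We then split the step at the first and last contact times and omit trivial parts.

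Consider one resulting step from $t$ to $t'$. Put $\Delta t=t'-t$, and let $\lambda^*$ be the $\lambda$-length traversed by the two endpoints. During the step, the speed $\sigma$ of $F(\cdot)$ varies by $O(\Delta t+\lambda^*)$. If $x(\cdot)\in\Omega$ on $(t,t')$, Lemma 6(3) gives
$$\rho_0\le C\Delta t(\Delta t+\lambda^*).$$

Between the contact times we have $x=x'=0$, $s^-=-t$ and $s'^-=-t'$. The last identity also holds for the limit funnel. Indeed, $s'^-\in[-t',-t]$, so $0=X_{s'^-}(t')=f'(u(s'^-))(t'+s'^-)$. Moreover, $\dot x=0$ a.e. on the contact set, so Lemma 6(3) gives $\int_t^{t'}\sigma\le\int_t^{t'}\dot x=0$. Therefore
$$\rho_l\le C\Delta t(\Delta t+\lambda^*).$$

*Step 2: Merging.* A cluster $I(P)$ at time $\theta_i$ contains some of the limit intervals from Step 1, possibly none, and these have disjoint interiors. The remaining gaps contain no mark in their interior, and their endpoints are alive at $\theta_i$. By Lemma 6(4), each gap defines an exact funnel at $P$. We obtain it from a leaf by one growth step with $\rho_0=0$. Merging all these trees from left to right gives $F(P)$.

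At time $T$, we join consecutive clusters by sweeps. This produces a forest with $O(mn)$ moves and a monotone contour.

*Step 3: Cost.* Every link covers a parameter interval of $\lambda$-length at most $\delta$, and these lengths add up to $L$. The time steps are at most $\delta^2$ and add up to at most $mT$. Since the parameters are alive, the strips $\chi$ are nonnegative and have disjoint supports. Hence
$$D\le C(\delta L+\delta^2mT)\le CL\delta.$$
If $(\tau,\xi)$ lies inside the strip of a link $(p,p')$, then $I(\tau,\xi)\subset[s,s']$, and so $|y(\tau,\xi)-Y_s(\tau)|\le C\delta$. The same holds on the sweep intervals at time $T$. Also $|u-a|\le\delta$ on $[s,s']$ and $\sum|a'-a|\le\operatorname{TV}(u)$. As the integrands are nonnegative, $E\le J(u)+CH\delta$. ∎

Conversely, let a forest have contour $p_0,\dots,p_n$ with labels $(s_k,a_k)$. For $s\in(-T,1+T]$ put $k(s)=\min\{k:s_k\ge s\}$ and

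$$u_{\mathcal T}(s)=a_{k(s)-1}\ \text{ for }s\le1,\qquad u_{\mathcal T}(s)=a_{k(s)}\ \text{ for }s>1. \tag{12}$$

Since $s_{k(s)-1}<s\le s_{k(s)}$, this step function belongs to $\mathcal U$. Since $k(\cdot)$ is nondecreasing, $\operatorname{TV}(u_{\mathcal T})\le\sum_k|a_k-a_{k-1}|$.

**Lemma 12.** *Let $\Lambda\ge2H$ and $h\ge0$. Every $h$-forest with $\kappa(\mathcal T)\le\min J+1$ satisfies*
$$J(u_{\mathcal T})\le\kappa(\mathcal T)+CH^4/\Lambda.$$

*Proof.* See Appendix A. ∎

The constant does not depend on the size of the forest. Nor do we assume that different branches avoid each other: the local defects control all overlaps.

**Theorem 13** (Bellman principle). *Let (A1)–(A3) hold and $\Lambda\ge2H$. Every certificate is $C\Lambda$-Lipschitz, and there is a pointwise largest certificate $(V_\Lambda,W_\Lambda)$. Its value $\beta_\Lambda$ satisfies*

$$\min J-CH^4/\Lambda\le\beta_\Lambda\le\min J. \tag{13}$$

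*Proof.* The Lipschitz bounds follow from (11) and the corresponding bounds for $\kappa$ and $\kappa_T$.

Let $V_\Lambda(F)$ be the infimal cost of exact trees with root $F$, and $W_\Lambda(p)$ the infimal cost of exact chains ending at $p$. These numbers are nonnegative by (10). They are finite, since one move reaches any funnel or node. They satisfy (11) by construction, and induction over the rules shows that they dominate every certificate. So $\beta_\Lambda$ is the infimal cost of exact forests.

Letting $\delta\to0$ in Lemma 11 gives $\beta_\Lambda\le J(u)$ for Lipschitz $u\in\mathcal U$. Lemma 3 and Proposition 2 extend this to all of $\mathcal U$. The lower bound follows from Lemma 12, applied to almost optimal forests. ∎

**Theorem 14** (Global optimality conditions). *Let (A1)–(A3) hold. Then $\min(\mathrm P)$ is the supremum of the values of all certificates for $(J_\gamma,\Lambda)$ with $\gamma>0$ and $\Lambda\ge2H(1+1/\gamma)$. In particular:*

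1. *A feasible control $\bar u$ is globally optimal if and only if, for every $\varepsilon>0$, there is such a certificate with value at least $J(\bar u)-\varepsilon$.*
2. *Problem (P) is infeasible if and only if there are such certificates with arbitrarily large values.*

*Proof.* Apply Theorem 13 to $J_\gamma$, let $\Lambda\to\infty$, and use Proposition 7. ∎

**Remark 15.** The second line of (11) is an integrated Hamilton–Jacobi inequality. Let $g=0$ and consider a $C^1$ curve of exact funnels with feet $\xi^-=x-tf'(v)$ and $\xi^+=x-tf'(w)$ in $\Omega$. If $\dot t\ge0$, $\dot x=\sigma(v,w)\dot t$ and $\dot\xi^-\le0\le\dot\xi^+$, the defect vanishes to first order. Then, almost everywhere,
$$\dot V\le\omega(\xi^+,w)-\omega(\xi^-,v)+|\dot v|+|\dot w|,$$
where
$$\omega(\xi,a)=r(\xi,a)\dot\xi+\int_0^t\ell(\tau,\xi+\tau f'(a),a)\big(\dot\xi+\tau f''(a)\dot a\big)\,d\tau.$$
The third line of (11) accounts for shock interactions.

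## 4. Computation of global solutions

### 4.1. A polynomial-time algorithm

We regard the data in (A1) and (A2) as fixed and the integrands as the input.

**(A4)** $T$ and the endpoints of $U_l,U_0,U_r$ are rational. On bounded sets, $f'$ and $g$ can be evaluated with error $\zeta$ in time polynomial in $1/\zeta$. For each integrand, a rational step function that approximates it within $\zeta$ in the norm $\int\sup_{|v|\le M}|\cdot|$ can be computed in time polynomial in $H/\zeta$.

**Theorem 16.** *Let (A1)–(A4) hold, $0<\varepsilon\le1$ and $R\ge1$. There is a deterministic algorithm, with running time polynomial in $HR/\varepsilon$, which either correctly reports $\min(\mathrm P)>R$ or returns a step function $u\in\mathcal U$ and a number $\beta$ with*

$$\beta\le\min(\mathrm P),\qquad J(u)\le\beta+\varepsilon,\qquad G(u)\le\varepsilon. \tag{14}$$

*Proof.* We first minimize $J$ without the constraint, and we may assume $\varepsilon\le1/3$.

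*Step 1: Discretization.* For small $h$, choose rational grids for $t,x,s,a$ with spacings in $[h/2,h]$. They are to contain the endpoints of the respective ranges, the points $s=0,1$ and the endpoints of $U_l$ and $U_r$. Rounding to a nearest grid point then maps labels to labels and preserves initial and final nodes.

By an approximate test, retain every grid funnel with $\mu\le C_0h$ and none with $\mu>2C_0h$. Retain also the nodes with $t=T$ of these funnels. The map $c\mapsto(X_c(t),Y_c(t))$ is bi-Lipschitz, so $O(1/h)$ labels occur at each grid point $P$. There are thus $O(h^{-4})$ funnels and $O(h^{-8})$ instances of the rules in Definition 10. All forests built from them are $h$-forests.

Take a Lipschitz control with $J(u)\le\min J+\varepsilon$, so that $L\le CH$. Round the forest of Lemma 11 with $\delta=h^{1/4}$. The cost of each move changes by $O(\Lambda h)$, so the rounded forest costs at most
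$$\min J+\varepsilon+C\Lambda H^2h^{1/4}.$$
Choose $\Lambda=CH^4/\varepsilon$ and $h=(\varepsilon/(C\Lambda H^2))^4$ such that the last term and the error in Lemma 12 are both at most $\varepsilon$.

*Step 2: The finite problem.* In each rule, the cost of the conclusion is the sum of the costs of the premises and a nonnegative weight. Knuth's generalization of Dijkstra's algorithm [9] finds a cheapest derivation in such a system, in time polynomial in the number of rules.

We discard rules whose conclusion is one of their premises. By (10), each remaining growth step or sweep costs at least $\Lambda h^2/8$. Each remaining merge or passage involves only trees that contain a growth step. Hence a forest of cost $O(H)$ has $O(h^{-2})$ nodes and can be written out.

By (A4) and Euler's method for (6), all weights can be computed with relative error $\varepsilon/(CH)$ in polynomial time. We obtain a forest with $\kappa(\mathcal T)\le\min J+3\varepsilon$ and a number $\tilde\kappa$ with $|\tilde\kappa-\kappa(\mathcal T)|\le\varepsilon$. By Lemma 12, $\beta=\tilde\kappa-4\varepsilon$ satisfies $\beta\le\min J$ and $J(u_{\mathcal T})\le\beta+6\varepsilon$. Finally, replace $\varepsilon$ by $\varepsilon/6$.

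*Step 3: The constraint.* Apply this method to $J_\gamma$ with $\gamma=\varepsilon/(R+1)$. It returns $\beta\le\min J_\gamma\le\min(\mathrm P)$ and $u$ with $J_\gamma(u)\le\beta+\varepsilon$. If $\beta>R$, report $\min(\mathrm P)>R$. Otherwise $G(u)\le\gamma(R+1)=\varepsilon$, and (14) holds. ∎

### 4.2. Switching controls

Partition $S$ into intervals $S_1,\dots,S_n$ with rational endpoints. Let $\mathcal G$ be a directed graph with vertex layers $0,\dots,n$. Each edge leads from a layer $j-1$ to layer $j$. It carries a rational control value that is admissible on $S_j$, and a nonnegative rational weight. A path $\mathfrak p$ through all layers defines a step control $u_{\mathfrak p}\in\mathcal U$ and has a total weight $\operatorname{wt}(\mathfrak p)$. We assume that such a path exists.

Graphs of this kind describe prescribed piecewise constant initial data, discrete control values, bounds on the number of switches, dwell times and finite-difference regularization terms.

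**Corollary 17.** *Under (A1)–(A4), a path that minimizes $J_0(u_{\mathfrak p})+\operatorname{wt}(\mathfrak p)$ up to $\varepsilon$ can be found in time polynomial in $H/\varepsilon$ and the size of $\mathcal G$.*

*Proof.* Choose $\alpha=\varepsilon/(Cn)$ such that $\alpha\operatorname{TV}(u_{\mathfrak p})\le\varepsilon$ for all paths. Let $A=CH$ be a Lipschitz constant of $J_0$ in $L^1(S)$ and put
$$J_{\mathfrak p}(u)=\alpha^{-1}\big(J_0(u)+A\|u-u_{\mathfrak p}\|_1\big)+\operatorname{TV}(u).$$
Then $J_0(u_{\mathfrak p})\le\alpha\min J_{\mathfrak p}\le J_0(u_{\mathfrak p})+\varepsilon$, and all $J_{\mathfrak p}$ satisfy (A3) with the constant $CH/\alpha$. Rounding preserves the monotonicity in Lemma 11. By Lemma 12 and Step 1 above, it therefore suffices to minimize $\kappa_{\mathfrak p}(\mathcal T)+\operatorname{wt}(\mathfrak p)/\alpha$ over paths and over grid forests whose links all have $s\le s'$.

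Attach to each label $(s,a)$ an edge belonging to the interval that contains $s$. The cost of a link depends on $\mathfrak p$ only through the subpath between its two attached edges. Minimize over this subpath, charging the weights of all its edges except the first; this is a shortest path problem. Charge the first edge of $\mathfrak p$ to the initial node.

Along a monotone contour the subpaths concatenate to a path. So Step 2 above applies to the enlarged labels and gives an error $O(\varepsilon)$. ∎

State constraints can again be included by replacing $J_0$ with $J_0+G/\gamma$.

### 4.3. Controls in the source term

Let $f(y)=y^2/2$, $T=1/8$, $U_0=[-1,1]$, $U_l=\{1\}$ and $U_r=\{-1\}$. Fix a piecewise polynomial $b\in C_c^2(\Omega)$ with $0\le b\le1$ and $b=1$ on $I=[1/8,7/8]$.

Let (P′) be problem (P) with source $b(x)z(t)$ and with $\operatorname{TV}(z)$ added to $J$. Here $z\in BV(0,T)$ is a second control with $|z|\le\lambda$, and $\lambda\in[1/H,1]$ is part of the input.

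**Theorem 18.** *Unless $\mathsf P=\mathsf{NP}$, no algorithm has the properties of Theorem 16 for (P′).*

*Proof.* For $A\in\{-1,0,1\}^{n\times n}$ let
$$m(A)=\max_{\alpha,\alpha'\in[-1,1]^n}\sum_{i,j}A_{ij}\alpha_i\alpha'_j.$$
If $A$ is the signed incidence matrix of a graph, padded with zeros, then $m(A)$ is twice the maximal cut. So this integer is NP-hard to compute; cf. [2].

Divide $(0,T)$ and $I_0=[3/8,5/8]$ into $n$ equal intervals each. On the $i$th time interval, let $\varphi_i\ge0$ be a scaled piecewise polynomial $C^2$ bump with integral one. On the $j$th space interval, let $\vartheta_j$ be a scaled piecewise linear bump that is odd about the midpoint, nonnegative on the right half, and has $\|\vartheta_j\|_1=1$. Put
$$k(t,x)=-\sum_{i,j}A_{ij}\varphi_i'(t)\vartheta_j(x).$$
Then $|k|\le Cn^3$, and $k$ has zero mean in each variable. Up to a known constant that makes $\ell$ nonnegative, define
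$$J=-\frac{M_0n}{\lambda}\int_Qk\,y^2+\operatorname{TV}(u)+\operatorname{TV}(z),\qquad G=\int_I(|u|-\lambda)_+.$$

Since $|y|\le2$, the state on $[0,T]\times I_0$ is
$$y(t,x)=\zeta(t)+v\Big(t,x-\int_0^t\zeta\Big),\qquad\zeta(t)=\int_0^tz.$$
Here $v$ solves Burgers' equation with initial data $u|_I$, extended by constants. Let $\bar u$ be the truncation of $u$ to $[-\lambda,\lambda]$, and let $\bar v$ be the corresponding solution. On the relevant interval, $\|v(t)-\bar v(t)\|_1\le G$, and the shifted function $\bar v(t)$ differs from $\bar u$ by at most $C\lambda\operatorname{TV}_I(\bar u)$ in $L^1$. As $|\zeta|,|\bar v|\le\lambda$,
$$\Big|\int_Qk\,y^2-\int_Qk\,(\zeta+\bar u)^2\Big|\le C_1n^3\big(G+\lambda^2\operatorname{TV}_I(\bar u)\big).$$
Moreover,
$$\int_Qk\,(\zeta+\bar u)^2=2\sum_{i,j}A_{ij}\int\varphi_iz\int\vartheta_j\bar u\ \le\ 2\lambda^2m(A).$$
Equality holds for suitable step functions $z$ and $u|_\Omega$ with values in $\{0,\pm\lambda\}$ and $O(n)$ jumps. Finally, $\operatorname{TV}(u)\ge2-2\lambda+\operatorname{TV}_I(\bar u)$, because $u$ goes from $1$ to $-1$.

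Choose $\lambda=1/(C_1M_0n^4)$ and $\varepsilon=\lambda^3$. Every control with $G\le\varepsilon$ then has
$$J\ge2-2M_0n\lambda\,m(A)-3\lambda,$$
while the step functions above are feasible and have
$$J\le2-2M_0n\lambda\,m(A)+C_2n\lambda.$$
Here $C_2$ does not depend on $M_0$. For $M_0>C_2+4$, any $\beta$ as in (14) satisfies $|\beta-2+2M_0n\lambda\,m(A)|<M_0n\lambda$ and thus determines $m(A)$. The numbers $H$, $1/\varepsilon$ and an upper bound $R$ for the optimal value are polynomial in $n$. ∎

## 5. Conclusion and possible extensions

Under (A1)–(A3), the global optimum of a state constrained initial and boundary control problem is determined by Bellman inequalities in four variables. For computable data it can be approximated in polynomial time, with the constraint satisfied up to the same tolerance. The reason is that a backward characteristic is determined by finitely many numbers and separates the domain. With a source control the characteristics depend on an unknown function, and the problem becomes NP-hard.

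We have not optimized the exponents. A direct discretization of the differential inequality in Remark 15 may be much cheaper than the scheme of section 4. We have not treated problems without regularization, nonconvex fluxes, networks or systems.

## Appendix A. Proof of Lemma 12

Let $p_k=(P_k,c_k)$, $k=0,\dots,n$, be the contour, with $c_k=(s_k,a_k)$. Links with equal nodes contribute nothing and are ignored. For the link $(p_{k-1},p_k)$, let $\chi_k$ be its strip and write
$$\Delta_k=|p_k-p_{k-1}|,\qquad\hat X_k=\hat X_{c_{k-1}},\qquad Y_k=Y_{c_{k-1}}.$$
In an $h$-forest, every link and every growth step satisfy

$$\mu(p_{k-1})+\mu(p_k)\le C\Delta_k,\qquad(w-v)_+|t'-t|\le C|t'-t|^2. \tag{15}$$

Put $u=u_{\mathcal T}$, $y=y(\cdot;u)$ and $B=1+\sum_k|a_k-a_{k-1}|$. We will prove that

$$J(u)\le E+CHB(\delta+D/\delta)\qquad\text{for }0<\delta\le\delta_0. \tag{16}$$

The idea is to regard the values $Y_k$ on the signed strips as an approximate solution and to compare it with $y$ by an averaged entropy. We abbreviate $N=B/\delta$.

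**Step 1: The control.** Let $\tilde u$ be given by Lemma 3 and put
$$\iota_k=\Big|\int_{s_{k-1}}^{s_k}|a_{k-1}-\tilde u(s)|\,ds\Big|.$$
The sets $\{s:k(s)=k\}$ from (12) partition $S$, and $|a_{k-1}-u|\le\Delta_k$ on the $k$th set. The remaining parts of the integration intervals have total length $2\sum_k(s_{k-1}-s_k)_+\le2D$. Hence

$$\sum_k\Big|\int_{s_{k-1}}^{s_k}|a_{k-1}-u|\,ds\Big|\le CD,\qquad\sum_k\iota_k\le C(\delta B+D). \tag{17}$$

**Step 2: The strips cover $Q$ almost once.** For a node $p$, let $\gamma_p$ be the path that starts at the foot, follows the graph of $\hat X_c$ to time $t$, and continues horizontally to $P$. Let $\Sigma_k$ be the path of feet from $s_{k-1}$ to $s_k$. Define the closed path
$$\Gamma_k=\Sigma_k+\gamma_{p_k}-[P_{k-1},P_k]-\gamma_{p_{k-1}},$$
and let $\nu_k$ be its winding number in the $(x,t)$-plane.

Below the earlier of the two times we have $\nu_k=\chi_k$, and above the later one both vanish. Between them, $\Gamma_k$ crosses each time level twice, at points within $C\Delta_k$ of each other by (15). So $\|\nu_k-\chi_k\|_1\le C\Delta_k^2$.

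In $\sum_k\Gamma_k$ the paths $\gamma_{p_k}$ cancel, and $\gamma_{p_0}$ and $\gamma_{p_n}$ are trivial. The two segments of each growth step cancel too. The segments of the sweeps add up to the top side of $Q$. Hence $\sum_k\Gamma_k=\partial Q$, and

$$\sum_k\nu_k=1\ \text{ a.e. on }Q,\qquad\sum_k\|\nu_k-(\chi_k)_+\|_1\le CD. \tag{18}$$

**Step 3: An entropy pair.** Extend $\tilde y=y(\cdot;\tilde u)$ by $\tilde u(-t)$ for $x<0$ and by $\tilde u(1+t)$ for $x>1$. With $K=1+\sup|g_y|$, define
$$(\eta,\bar q)(t,x,v)=\frac{e^{-Kt}}{2\delta}\int_{x-\delta}^{x+\delta}\big(|v-\tilde y(t,z)|,\ q(v,\tilde y(t,z))\big)\,dz.$$
Then $\eta$ is convex in $v$ and $\bar q_v=f'\eta_v$. Both functions are $C$-Lipschitz in $v$ and, by Proposition 2, $CN$-Lipschitz in $(t,x)$.

Put
$$j_0=f(\tilde y(t,0+))-f(\tilde u(-t)),\qquad j_1=f(\tilde y(t,1-))-f(\tilde u(1+t)),$$
and $\mathfrak j=\frac12\int_0^Te^{-Kt}(j_0+j_1)\,dt$. By (4), $j_0,j_1\ge0$ and

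$$q(\tilde y(t,0+),\tilde u(-t))=-j_0,\qquad q(\tilde y(t,1-),\tilde u(1+t))=j_1. \tag{19}$$

For every $v$, the jump of $q(\tilde y,v)$ across $x=i\in\{0,1\}$ is at most $j_i$. Indeed, it equals $\pm j_i$ if $v$ lies outside the interval between the two traces. Inside this interval, the bound holds because $f(v)$ does not exceed the flux of the interior trace.

Hence (5) holds for $\tilde y$ on $(0,T)\times\mathbb R$ after we add to its right side $|\tilde u'(-t)|\mathbb 1_{\{x<0\}}+|\tilde u'(1+t)|\mathbb 1_{\{x>1\}}$ and Dirac masses of weight $j_i$ at $x=i$. We apply this with the function $Y_k$, noting that $\dot Y_k=g(t,\hat X_k,Y_k)$, and average in $x$. This gives

$$R_k:=\partial_t[\eta(t,x,Y_k(t))]+\partial_x[\bar q(t,x,Y_k(t))]\le-\eta(t,x,Y_k)+b(t,x)+C|x-\hat X_k(t)| \tag{20}$$

a.e. on $Q$. The function $b$ does not depend on $k$, and
$$0\le b\le CN,\qquad\int_Qb\le\mathfrak j+C\delta B,\qquad|R_k|\le CN.$$
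The strip $\chi_k$ has area $O(\Delta_k)$, and $|x-\hat X_k|\le C\Delta_k$ on it. So (18) and (20) imply

$$-\sum_k\int_Q\nu_kR_k\ge\sum_k\int_Q(\chi_k)_+\eta(\cdot,Y_k)-\mathfrak j-C(\delta B+ND). \tag{21}$$

**Step 4: Green's formula.** For a label $c$, let $\omega_c=\eta(\cdot,Y_c)\,dx-\bar q(\cdot,Y_c)\,dt$, and put $\omega_k=\omega_{c_{k-1}}$. Then $\oint_{\Gamma_k}\omega_k=-\int_Q\nu_kR_k$.

Replacing $\omega_k$ by $\omega_{c_k}$ on $\gamma_{p_k}$ changes the integral by $O(\Delta_k^2)$. To see this, note first that $\bar q_v=f'\eta_v$ gives
$$\bar q(v)-\bar q(v')=f'(v')(\eta(v)-\eta(v'))+O(|v-v'|^2).$$
Second, the integral of $|\frac{d}{dt}\hat X_{c_k}-f'(Y_{c_k})|$ along the graph and the length of the horizontal piece are both at most $\mu(p_k)\le C\Delta_k$.

After this replacement, the integrals over the paths $\gamma_{p_k}$ telescope, and we obtain

$$\sum_k\int_{[P_{k-1},P_k]}\omega_k-\sum_k\int_Q\nu_kR_k=\sum_k\int_{\Sigma_k}\omega_k+O(D). \tag{22}$$

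**Step 5: The initial and boundary terms.** On $\Sigma_k$ we have $Y_k=a_{k-1}+O(\Delta_k)$. By (17), the sum on the right of (22) equals, up to $O(\delta B+D)$,
$$\int_\Omega\eta(0,x,\tilde u(x))\,dx+\int_0^T\bar q(t,0,\tilde u(-t))\,dt-\int_0^T\bar q(t,1,\tilde u(1+t))\,dt.$$
The first integral is $O(\delta B)$. For the second, use (5) with $k(t)=\tilde u(-t)$, multiply by $e^{-Kt}$ and integrate over $(0,T)\times(0,z)$. With (19), this gives
$$\int_0^Te^{-Kt}q(\tilde y(t,z),\tilde u(-t))\,dt\le-\int_0^Te^{-Kt}j_0\,dt+CzB.$$
We average over $0<z<\delta$; the half $z<0$ of the average defining $\bar q$ contributes zero. The third integral is symmetric. Thus

$$\sum_k\int_{\Sigma_k}\omega_k\le-\mathfrak j+C(\delta B+D). \tag{23}$$

**Step 6: The shock terms.** Consider a growth step $F\to F'$ with defect $d$. Put $\Delta t=t'-t$ and $\Delta x=x'-x$, and write $[\eta]=\eta(P,w)-\eta(P,v)$, and likewise $[\bar q]$. The two segments of this step contribute to (22) the amount

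$$\Theta\,\Delta t+[\eta](\Delta x-\sigma\Delta t)+O(Nd), \tag{24}$$

where
$$\Theta=\sigma[\eta]-[\bar q]=\int_w^v(f'(z)-\sigma)\,\eta_v(P,z)\,dz.$$
If $v\ge w$, then $\Theta\ge0$, since $f'$ and $\eta_v$ are nondecreasing and $\sigma$ is the mean of $f'$. In general, $-C(w-v)_+\le\Theta\le C$. By (15) and the term $(t-t')_+$ in (8), we get $\Theta\Delta t\ge-Cd$.

If the minimum in (8) is $\rho_0$, the second term of (24) is $O(d)$.

Suppose the minimum is $\rho_l$. Then $\Delta x-\sigma\Delta t=\sigma_-|\Delta t|+O(d)$. At $x=0$, half of the average defining $\eta$ is taken over the constant $\tilde u(-t)$, so
$$\begin{aligned}
\eta(t,0,w)-\eta(t,0,v)&\ge\tfrac12e^{-Kt}\big(|w-\tilde u(-t)|-|v-\tilde u(-t)|-|v-w|\big)\\
&\ge-|v-\tilde u(-t)|.
\end{aligned}$$
Since $x\le d$, the quantity (24) is at least $-C|\Delta t|\,|v-\tilde u(-t)|-CNd$.

Let $k$ be the index of the link $(p'^-,p^-)$. The definition of $\rho_l$ gives $|\Delta t|\le|s_k-s_{k-1}|+\rho_l$. For all $s$ between $s_{k-1}$ and $s_k$, it also gives
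$$|v-\tilde u(-t)|\le|a_{k-1}-\tilde u(s)|+CN(\rho_l+\Delta_k).$$
Hence (24) is at least $-C\iota_k-CNd$. The case of $\rho_r$ is symmetric, with the link $(p^+,p'^+)$.

By (17), all growth steps together contribute at least $-C(\delta B+ND)$ to (22). A sweep contributes $\int_{x_{k-1}}^{x_k}\eta(T,\xi,Y_k(T))\,d\xi$. This differs from its absolute value by at most $C(x_{k-1}-x_k)_+$.

**Step 7: Conclusion.** Insert (21), (23) and Step 6 into (22). The terms $\mathfrak j$ cancel, and

$$\sum_k\int_Q(\chi_k)_+\eta(\cdot,Y_k)+\sum_{\text{sweeps}}\Big|\int_{x_{k-1}}^{x_k}\eta(T,\xi,Y_k(T))\,d\xi\Big|\le C(\delta B+ND). \tag{25}$$

For every $v$ we have
$$|v-y(t,x)|\le e^{KT}\eta(t,x,v)+\frac1{2\delta}\int_{x-\delta}^{x+\delta}|\tilde y(t,z)-y(t,x)|\,dz.$$
The last term is bounded. By Proposition 2 and Lemma 3, its integral over $\Omega$ is $O(\delta B)$ for each $t$. The strips cover $Q$ once up to $O(D)$ by (18). The signed sweep intervals add up to $\Omega$, and the negative ones have total length at most $D$. Therefore (25) remains true with $|Y_k-y|$ in place of $\eta$.

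We may now replace $y$ by $Y_k$ on the strips and sweep intervals in (1), and $u$ by $a_{k-1}$ using (17). By (A3), the total error is at most $CH(\delta B+ND)$. Since $\operatorname{TV}(u)\le\sum_k|a_k-a_{k-1}|$, this proves (16).

Finally, (10) and $\kappa(\mathcal T)\le\min J+1\le CH$ give $B\le CH$. So (16) becomes
$$J(u)\le E+C_3H^2(\delta+D/\delta).$$
Take $\delta=C_3H^2/\Lambda$. If $\delta\le\delta_0$, then
$$J(u)\le E+\Lambda D+C_3^2H^4/\Lambda=\kappa(\mathcal T)+C_3^2H^4/\Lambda.$$
If $\delta>\delta_0$, the claim follows from $J(u)\le CH\le CH^4/\Lambda$. ∎
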